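# LOWER AND UPPER BOUNDS FOR QP-FREE METHODS ON NEARLY DEGENERATE INEQUALITY CONSTRAINED MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

QP-free methods can converge superlinearly without strict complementarity, but the usual proofs apply only after the error has fallen below the smallest positive multiplier or slack δ. We study how many iterations are needed uniformly over nearly degenerate problems. The answer depends on the number S of binary orders of magnitude that occur among the small multipliers and slacks. Under uniform linear independence and strong second-order conditions, a local working set algorithm reaches accuracy ε with O(min{m, S log(1+m), log(1/δ)} + log log(1/ε)) linear systems, where m is the number of constraints. Conversely, consider any method made of algebraic steps of polynomial size, such as linear solves, that tolerates rounding errors at polynomial precision. It needs Ω(S/log m) sequential steps to identify the active set in the worst case, even if it is randomized, knows all the data, and the problem is a bound constrained quadratic program with condition number at most 2. In exact arithmetic, with at most one nonlinear equation per step, the square root of this bound holds. Such methods therefore have no order of convergence above one that is uniform over these problems. If the second-order condition is weakened to uniform quasi-regularity, locating a KKT point accurately from a nearby start is NP-hard.

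*Mathematics subject classification:* 90C30, 65K10, 90C60.

*Key words:* QP-free method, Strict complementarity, Constraints identification, Uniform convergence, Lower bound.

## 1. Introduction

We are concerned with the problem

$$\min\ f(x)\qquad \text{subject to}\qquad c(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ have locally Lipschitz second derivatives. Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and let $w^*=(x^*,\lambda^*)$ be a KKT pair. We call

$$\mu_i:=\lambda_i^*-c_i(x^*)\ge 0$$

the *margin* of the $i$-th constraint. Strict complementarity means that no margin is zero. We write $\delta$ for the minimum of $1/2$ and all positive margins.

A sequential quadratic programming (SQP) method solves an inequality constrained quadratic program (QP) at every iteration. QP-free methods, beginning with Panier, Tits and Herskovits [2], aim at the same speed with a few linear systems per iteration. The early analyses, including that of Qi and Qi [3], assume strict complementarity. Facchinei and Lucidi [4] removed this assumption for local methods. Zhou, He and Wang [1] treated a globally convergent feasible method without it. They adapted the identification technique of Facchinei, Fischer and Kanzow [5] so that the working set is built from the previous multiplier, and their second-order assumption is only quasi-regularity. Wright [6] gave a local method that also dispenses with constraint qualifications.

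In these results the problem is fixed first. Fast convergence is proved once the working set is correct, and this is guaranteed only when the error is small compared with $\delta$. A problem with $\mu_i=0$ is covered, but an arbitrarily small change of its data can make $\mu_i$ positive and tiny, and the neighborhood of fast convergence then collapses. SQP has no such defect. At a strongly regular solution its quadratic convergence is uniform under perturbations [7, 8], whatever the margins are.

So it remains to ask whether a QP-free method can be independent of strict complementarity in the sense that SQP is. We show that it cannot, and we estimate the loss from both sides. For $j=0,1,2,\dots$ let

$$m_j:=|\{i\mid 2^{-j-1}<\mu_i\le 2^{-j}\}|.$$

We say that the scale $j$ is *occupied* if $m_j>0$, and we put

$$S:=|\{j\mid m_j>0\}|,\qquad \Gamma:=\sum_{j\ge0}\log(1+m_j).$$

Logarithms are to base 2, so $S\le\Gamma\le\min\{m,\ S\log(1+m)\}$. Our results are the following.

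(a) Under uniform linear independence and strong second-order conditions, a local algorithm reaches accuracy $\varepsilon$ with
$$O\big(\min\{\Gamma,\log(1/\delta),\log(1/\varepsilon)\}+\log\log(1/\varepsilon)\big)$$
linear systems. Neither the constant nor the radius of convergence depends on the dimensions or on the margins. Constraints with zero margin cost nothing (Theorem 3.4).

(b) A method made of algebraic steps of polynomial size, which tolerates rounding errors at polynomial precision, needs $\Omega(S/\log m)$ sequential steps to identify the active set in the worst case. This holds for every prescribed set of occupied scales, on bound constrained QPs with condition number at most 2. The method may be randomized and sees all the data, and no complexity hypothesis is used. In exact arithmetic, with at most one nonlinear equation per step, the bound is $\Omega(\sqrt{S/\log m})$ (Theorem 4.6 and Corollary 4.7).

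(c) The second-order condition in (a) cannot be replaced by a uniform version of the quasi-regularity used in [1]. Under that assumption, computing a KKT point accurately from a nearby start is NP-hard (Theorem 5.3).

In terms of $\delta$ alone, on the problems of (a) and in the rounding model of (b), identification takes between $\Omega(\log(1/\delta)/\log\log(1/\delta))$ and $O(\log(1/\delta))$ steps. SQP needs only $O(\log\log(1/\delta))$ subproblems.

Slow behavior is known for particular families of methods. It has been proved for log-barrier methods on badly scaled linear programs [9]. It has also been studied recently for the primal-dual active set method [10] under mesh refinement [11].

The work closest to (b) is that of Mulmuley [12]. Parametric problems can have exponentially many breakpoints [13], and he showed that $2^S$ breakpoints force about $\sqrt S$ parallel steps in a model without bit operations. Our proof for exact arithmetic follows this kind of counting. Our test problems iterate a tent map, as in Telgarsky's depth separation for neural networks [14]. We add two things. First, the tent map is realized exactly by a well-conditioned QP with prescribed scales. Second, we use the rounding errors to reset the degree after every step, which replaces $\sqrt S$ by $S$. The subdivision used for this is of the type found in Yomdin's analytic parametrizations [15].

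The algorithm in (a) combines Uzawa's iteration with the active set Newton step. Its analysis was suggested by the way Vavasis and Ye [16] skip empty scales in linear programming. As for (c), finding a local minimizer of a general QP is NP-hard [17], and circuits were encoded in the KKT conditions of QPs with geometrically decreasing weights in [18]. The point of (c) is that every working set matrix remains well conditioned.

Section 2 states the algorithm and Section 3 proves (a). Sections 4 and 5 prove (b) and (c), and Section 6 concludes.

Norms are Euclidean or spectral, and $y_+=\max\{y,0\}$ componentwise. For an index set $J$, the matrix $\nabla c_J$ has the columns $\nabla c_i$, $i\in J$. The active set is $I_0(x^*)$. For $w=(x,\lambda)$ we put

$$M_J(w):=\begin{pmatrix}\nabla^2_{xx}L(w)&\nabla c_J(x)\\ \nabla c_J(x)^T&0\end{pmatrix}.$$

## 2. Algorithm

Fix $\kappa\ge1$ and let $G(w):=(\nabla_xL(w),c(x))$. In this section and the next we assume the following.

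**Assumption A1.** On the ball $\|w-w^*\|\le1/\kappa$, the Jacobian $G'$ has norm at most $\kappa$ and is Lipschitz continuous with constant $\kappa$.

**Assumption A2.** For $I_1:=\{i\mid c_i(x^*)\ge-1/\kappa\}$ and all $v$, we have $\|\nabla c_{I_1}(x^*)v\|\ge\|v\|/\kappa$.

**Assumption A3.** We have $d^T\nabla^2_{xx}L(w^*)d\ge\|d\|^2/\kappa$ whenever $\nabla c_i(x^*)^Td=0$ for all $i$ with $\lambda_i^*\ge1/\kappa$.

A KKT pair that satisfies linear independence and the strong second-order sufficient condition satisfies A1–A3 for some $\kappa$. For fixed $\kappa$, the assumptions put no lower bound on the margins. In Sections 2 and 3 all constants, including those in $O(\cdot)$, depend on $\kappa$ only.

**Algorithm 2.1.**

**(S.0)** (Initialization) Parameters: $\alpha=1/(2\kappa^3)$ and an integer $K\ge1$. Data: $w^0=(x^0,\lambda^0)$. Set $k:=0$ and
$$P:=\{i\mid \lambda_i^0+c_i(x^0)\ge \tfrac1{2\kappa}\},\qquad D:=\{i\mid |\lambda_i^0+c_i(x^0)|<\tfrac1{2\kappa}\}.$$

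**(S.1)** (Working set) Set $\nu:=\lambda_D^k$. Repeat the following $K$ times: solve
$$M_P(w^k)\begin{pmatrix}d\\ \pi\end{pmatrix}=-\begin{pmatrix}\nabla f(x^k)+\nabla c_D(x^k)\nu\\ c_P(x^k)\end{pmatrix}, \tag{2.1}$$
and then set
$$z:=\nu+\alpha\big(c_D(x^k)+\nabla c_D(x^k)^Td\big),\qquad \nu:=z_+. \tag{2.2}$$
With the last $z$, set $J_k:=P\cup\{i\in D\mid z_i>0\}$.

**(S.2)** (Newton step) Solve
$$M_{J_k}(w^k)\begin{pmatrix}d\\ \pi\end{pmatrix}=-\begin{pmatrix}\nabla f(x^k)\\ c_{J_k}(x^k)\end{pmatrix}. \tag{2.3}$$

**(S.3)** (Update) Set $x^{k+1}:=x^k+d$, $\lambda^{k+1}_{J_k}:=\pi$, and $\lambda_i^{k+1}:=0$ for $i\notin J_k$. Set $k:=k+1$ and go to (S.1).

**Remarks.** An iteration solves $K+1$ symmetric linear systems with two coefficient matrices. As in [1], the working set comes from the previous multiplier, which is here first improved by $K$ Uzawa steps. The algorithm is local and its iterates need not be feasible. For the comparison in Section 4, we allow an error of norm at most $\zeta\ge0$ in $\lambda^0+c(x^0)$ and in each computed $(d,\pi)$, $z$ and $w^{k+1}$.

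**Lemma 2.2.** *There is $r_0>0$ such that the following hold if $\zeta$, $\|w^0-w^*\|$ and $\|w^k-w^*\|$ are at most $r_0$.*

*(i) $c_P(x^*)=0$, and $\lambda_i^*=0$ for $i\notin P\cup D$.*

*(ii) $\|M_J(w^k)^{-1}\|=O(1)$ whenever $P\subseteq J\subseteq P\cup D$.*

*(iii) The exact map $\nu\mapsto z$ defined by (2.1) and (2.2) is Lipschitz continuous with constant $\beta:=1-1/(8\kappa^6)$.*

*Proof.* Let $(2+\kappa)r_0<1/(2\kappa)$. Then the computed $\lambda^0+c(x^0)$ differs from $\lambda^*+c(x^*)$ by less than $1/(2\kappa)$. This gives (i). It also shows that $P\cup D\subseteq I_1$, and that $P$ contains every $i$ with $\lambda_i^*\ge1/\kappa$.

Write $H=\nabla^2_{xx}L(w^k)$. By A1 and A2, for small $r_0$,
$$\|\nabla c_{P\cup D}(x^k)v\|\ge\|v\|/(2\kappa)\quad\text{for all }v. \tag{2.4}$$
A unit vector in the null space of $\nabla c_P(x^k)^T$ lies within $\kappa^2r_0$ of the null space of $\nabla c_P(x^*)^T$. Let the columns of $Z$ be an orthonormal basis of the former space. By A1 and A3, for small $r_0$ the spectrum of $Z^THZ$ lies in $[1/(2\kappa),\kappa]$. Together with (2.4) and $\|H\|\le\kappa$, this gives (ii).

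The map in (iii) is affine. Its linear part is $\mathrm{Id}-\alpha B$, where
$$B=\nabla c_D^TZ(Z^THZ)^{-1}Z^T\nabla c_D .$$
By (2.4), $\|Z^T\nabla c_D\nu\|=\min_\pi\|\nabla c_D\nu+\nabla c_P\pi\|\ge\|\nu\|/(2\kappa)$. Hence the spectrum of $B$ lies in $[1/(4\kappa^3),2\kappa^3]$, and (iii) follows. ∎

## 3. Rate of Convergence

Put $e_k:=\|w^k-w^*\|$ and $z^*:=\lambda_D^*+\alpha c_D(x^*)$. The set of misclassified constraints is
$$V_k:=\{i\in J_k\mid c_i(x^*)<0\}\cup\{i\notin J_k\mid\lambda_i^*>0\}.$$

**Lemma 3.1.** *There is $C_1\ge1$, independent of $K$, such that under the hypotheses of Lemma 2.2,*
$$\alpha\|\mu_{V_k}\|\le\beta^Ke_k+C_1(e_k^2+\zeta), \tag{3.1}$$
$$e_{k+1}\le C_1\big(e_k^2+\zeta+\|\mu_{V_k}\|\big). \tag{3.2}$$
*If $f$ is quadratic and $c$ is affine, the terms $e_k^2$ may be omitted.*

*Proof.* Functions without an argument are evaluated at $x^k$. Expanding $G(w^*)$ at $w^k$ gives
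$$H(x^*-x^k)+\nabla c\,\lambda^*+\nabla f=O(e_k^2),\qquad c+\nabla c^T(x^*-x^k)=c(x^*)+O(e_k^2). \tag{3.3}$$
The remainders vanish for a QP.

By (3.3) and Lemma 2.2(i), the vector $(x^*-x^k,\lambda_P^*)$ satisfies (2.1) for $\nu=\lambda_D^*$ up to $O(e_k^2)$. By Lemma 2.2(ii), the exact map $\nu\mapsto z$ therefore sends $\lambda_D^*$ to $z^*+O(e_k^2)$. So every pass through (2.1) and (2.2) satisfies
$$\|z-z^*\|\le\beta\|\nu-\lambda_D^*\|+O(e_k^2+\zeta).$$
Since $(z^*)_+=\lambda_D^*$, we also have $\|z_+-\lambda_D^*\|\le\|z-z^*\|$. Summing a geometric series, we find that the last $z$ satisfies $\|z-z^*\|\le\beta^Ke_k+O(e_k^2+\zeta)$.

By Lemma 2.2(i), $V_k\subseteq D$. For $i\in V_k$, either $z_i>0$ and $z_i^*=-\alpha\mu_i$, or $z_i\le0$ and $z_i^*=\mu_i$. In both cases $\alpha\mu_i\le|z_i-z_i^*|$. This proves (3.1).

Now insert $(x^*-x^k,\lambda^*_{J_k})$ into (2.3). By (3.3), the two blocks of the residual are
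$$-\sum_{i\notin J_k}\lambda_i^*\nabla c_i+O(e_k^2)\qquad\text{and}\qquad c_{J_k}(x^*)+O(e_k^2).$$
Both are $O(\|\mu_{V_k}\|+e_k^2)$, and Lemma 2.2(ii) gives (3.2). ∎

We now fix $K$, $\bar r\in(0,r_0]$ and $C_0$ so that
$$\beta^K\le\frac{\alpha}{8C_1},\qquad \bar r+\frac1{C_0}\le\frac{\alpha}{8C_1^2}.$$
Put $C_2:=4C_1$, so that $C_2\bar r\le1/2$, and define
$$g(t):=\Big(\sum_{\mu_i\le t}\mu_i^2\Big)^{1/2}.$$
For the rest of this section let $e_0\le\bar r$, $0\le\varepsilon\le\bar r$ and $\zeta\le\varepsilon/C_0$.

**Lemma 3.2.** *All iterates are well defined, and*
$$\|\mu_{V_k}\|\le\tfrac14\max\{e_k,\varepsilon\},\qquad e_{k+1}\le\tfrac12\max\{e_k,\varepsilon\}. \tag{3.4}$$
*If $e_{k+1}>\varepsilon$, then at least one of the following holds:*
$$\text{(I)}\quad e_{k+1}\le C_2e_k^2,\qquad\qquad\text{(II)}\quad e_{k+1}\le C_2\,g(e_k).$$
*For a QP, (II) holds whenever $e_{k+1}>\varepsilon$.*

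*Proof.* Suppose that $e_k\le\bar r$, and let $\bar e=\max\{e_k,\varepsilon\}$. Then $e_k^2+\zeta\le\alpha\bar e/(8C_1^2)$. So (3.1) gives $\|\mu_{V_k}\|\le\bar e/(4C_1)$, and (3.2) gives $e_{k+1}\le\bar e/2$. By induction, (3.4) holds for all $k$.

If $e_{k+1}>\varepsilon$, then $e_k>\varepsilon$. Hence $\mu_i\le e_k$ for $i\in V_k$, and $\|\mu_{V_k}\|\le g(e_k)$. Also $C_1\zeta\le e_{k+1}/2$. Thus (3.2) yields $e_{k+1}\le2C_1(e_k^2+g(e_k))$, without the term $e_k^2$ for a QP. ∎

**Lemma 3.3.** *The number of $k$ for which $e_{k+1}>\varepsilon$ and (II) holds is $O(\min\{\Gamma,\log(1/\delta)\})$.*

*Proof.* For such $k$ we have $g(e_k)>0$. Hence $\delta\le e_k\le2^{-k-1}$, and there are at most $\log(1/\delta)$ of them.

For the other bound, define $j_k$ by $2^{-j_k-1}<e_k\le2^{-j_k}$. By (3.4), $j_{k+1}>j_k$ as long as $e_{k+1}>\varepsilon$. So at most $S$ of the intervals $[j_k,j_{k+1})$ contain an occupied scale. Suppose that (II) holds and that this interval contains none. With $l=j_{k+1}$,
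$$2^{-l-1}<C_2\,g(e_k)\le C_2\sum_{j\ge l}\sqrt{m_j}\,2^{-j}.$$
Since $\sum_{i\ge0}2^{-i/2}<4$, some $j\ge l$ satisfies $\sqrt{m_j}\,2^{-(j-l)/2}>1/(8C_2)$. This means that $j$ is occupied and
$$0\le j-l<\log(64C_2^2m_j).$$
An occupied scale $j$ can serve at most $1+\log(64C_2^2m_j)=O(\log(1+m_j))$ values of $l$. Summing over $j$ gives $O(\Gamma)$. ∎

**Theorem 3.4.** *Let A1–A3 hold, and let $\|w^0-w^*\|\le\bar r$, $0<\varepsilon\le\bar r$ and $\zeta\le\varepsilon/C_0$. After*
$$O\Big(\min\Big\{\Gamma,\ \log\frac1\delta,\ \log\frac1\varepsilon\Big\}+\log\log\frac1\varepsilon\Big) \tag{3.5}$$
*linear systems, every further iterate of Algorithm 2.1 satisfies $\|w^k-w^*\|\le\varepsilon$, and $J_k$ classifies correctly every constraint with $\mu_i>\varepsilon$. The numbers $K$, $\bar r$, $C_0$ and the constant in (3.5) depend on $\kappa$ only.*

*If $f$ is quadratic and $c$ is affine, then $\log\log(1/\varepsilon)$ may be replaced by 1, and $\varepsilon=\zeta=0$ is allowed.*

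*Proof.* By (3.4), the indices $k$ with $e_{k+1}>\varepsilon$ form an initial segment of length at most $\log(1/\varepsilon)$, along which $e_k$ decreases. After $i$ iterations of type (I) in this segment, the error is at most $2^{-2^i}$. So there are at most $\log\log(1/\varepsilon)$ such iterations. Lemma 3.3 counts the others, and for a QP it counts all of them. The assertion on $J_k$ follows from (3.4). ∎

In particular, $O(m+\log\log(1/\varepsilon))$ linear systems suffice, however small the margins are.

## 4. Lower Bounds

Let $\mathcal Q$ be the class of problems $\min\{f(x)\mid x\ge0\}$ in which $f$ is quadratic and the spectrum of $\nabla^2f$ lies in $[2/3,4/3]$. They satisfy A1–A3 with $\kappa=2$, and SQP with the exact Hessian solves each of them in one iteration. The data of such a problem are the entries of $\nabla^2f$ and $\nabla f(0)$.

If unlimited sequential computation were allowed between two linear systems, a QP solver could be hidden there. We therefore count sequential steps, and we make a single step very powerful.

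**Definition 4.1.** A *method of width $W$* keeps a list of real numbers, which initially consists of the data. In one *step* it selects at most $W$ real polynomials of total degree at most $W$ in an unknown $Y$ and the entries of the list. For each polynomial it selects an integer $k$ and appends the $k$-th smallest distinct real root $Y$ to the list. It appends 0 if there is no such root or if the equation is trivial.

The selections may depend in any way on the signs $(-,0,+)$ of all entries and on random choices. After $N\ge1$ steps the method chooses, in the same way, an index set $\hat I$ and entries of the list that form a vector $\hat x$. We consider two kinds of arithmetic.

**(R)** *Precision $p\ge1$.* Each appended number is multiplied by some $1+\theta$ with $|\theta|\le2^{-p}$. A guarantee for the method must hold for all such errors.

**(E)** *Exact arithmetic.* There are no errors, and in each step at most one polynomial has degree greater than one in $Y$.

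**Remarks.** By Cramer's rule, one step solves a linear system of order less than $W$. A matrix product, a determinant, a quasi-Newton update, a norm, a ratio test, a threshold rule for a working set, or a batch of line search trials takes a bounded number of steps of polynomial width. Thus an iteration of the algorithm in [1], with rational exponents and polynomially many trials in its inner loops, takes $O(1)$ steps of width $m^{O(1)}$ in either arithmetic.

In (R), one step can also compute all eigenvalues of a symmetric matrix, or the $m$ square roots in the Fischer–Burmeister function used in [3]. A piecewise polynomial approximation of a function such as $\exp$ takes two steps. The requirement in (R) is mild, since the only error in a linear solve is a final rounding of its exact solution.

We first construct the test problems.

**Lemma 4.2.** *Let $x=(u,v)\in R^S\times R^S$ and $y(x)=y^0+Ex$, where $\|E\|\le1/10$ and $y_j$ depends only on the pairs $(u_i,v_i)$ with $i<j$. Then the problem*
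$$\min\ \tfrac12\|u-v-y(x)\|^2+u^Tv\qquad\text{subject to}\qquad u\ge0,\ v\ge0 \tag{4.1}$$
*belongs to $\mathcal Q$. Its solution is given recursively by $u_j=(y_j)_+$, $v_j=(-y_j)_+$. Both constraints of the $j$-th pair have margin $|y_j(x^*)|$.*

*Proof.* The quadratic form of the Hessian is
$$\|u-v-Ex\|^2+2u^Tv=\|x\|^2-2(u-v)^TEx+\|Ex\|^2 .$$
It differs from $\|x\|^2$ by at most $(2\sqrt2/10+1/100)\|x\|^2\le\|x\|^2/3$. The objective is nonnegative on the feasible set and vanishes exactly at the stated point. The multiplier is the gradient at that point, which equals $(v,u)$. So both margins equal $u_j+v_j=|y_j|$. ∎

Choose $r_1,\dots,r_S>0$ with $r_{j+1}\le r_j/64$. For $s\in\{-1,1\}^S$ define
$$\tau_{S+1}=0,\qquad \tau_j=s_j(3+\tau_{j+1})/4,\qquad t(s)=\tau_1 .$$
Then $1/2<|\tau_j|<1$ for $j\le S$, the sign of $\tau_j$ is $s_j$, and $\tau_{j+1}=4|\tau_j|-3$. Let $\mathrm{QP}(s)$ be problem (4.1) with $t=t(s)$ and
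$$y_1=r_1t,\qquad y_{j+1}=r_{j+1}\Big(\frac{4(u_j+v_j)}{r_j}-3\Big). \tag{4.2}$$
Here $\|E\|\le\sqrt2/16$, so Lemma 4.2 applies and gives $y_j(x^*)=r_j\tau_j$. Hence the margins of the $j$-th pair lie in $(r_j/2,r_j)$, the constraint $u_j\ge0$ is active exactly when $s_j=-1$, and $\|w^*\|\le2r_1$.

Let $T$ be the set of the $2^S$ numbers $t(s)$. The two maps $\tau\mapsto\pm(3+\tau)/4$ send $(-1,1)$ onto the disjoint intervals $\pm(1/2,1)$. Therefore distinct points of $T$ are more than $4^{1-S}$ apart, and the points with given $s_1,\dots,s_{j-1}$ are consecutive in $T$.

The Hessian of $\mathrm{QP}(s)$ is banded and does not depend on $s$. Only two data entries vary. They equal $\mp r_1t-12r_2^2/r_1$, with $r_2=0$ if $S=1$. Their signs are constant on each of the intervals $\pm(1/2,1)$.

From now on $W\ge2S$. The next lemma is the main tool. Its point is that the degree $q$ does not depend on $d$.

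**Lemma 4.3.** *Let at most $W$ real polynomials $F(t,Y)$ be given, of degree at most $d$ in $t$ and at most $W$ in $Y$, where $d\ge1$. For each of them let $Y(t)$ be the root selected by a fixed integer $k$ as in Definition 4.1. Put $q:=p+2W^3$.*

*Then $[-1,1)$ can be divided into at most $28W^3d^2$ intervals $U$ with the following property. On $U\cap T$, each $Y(t)$ has constant sign and agrees, with relative error at most $2^{-p}$, with a real polynomial of degree at most $q$.*

*Proof.* Write $F=\sum_ia_i(t)Y^i$. If $F$ has positive degree in $Y$, let $\tilde F$ be the product of its distinct irreducible factors of positive degree in $Y$. The resultant of $\tilde F$ and $\partial\tilde F/\partial Y$ with respect to $Y$ is a nonzero polynomial in $t$ of degree at most $(2W-1)d$. Let $\mathcal Z$ be the set of complex zeros of these resultants and of all nonzero coefficients $a_i$. Then $|\mathcal Z|\le3W^2d$.

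Starting from $[-1,1)$, bisect an interval $[t_0-h,t_0+h)$ unless
$$h\le4^{-S}\qquad\text{or}\qquad \operatorname{dist}(t_0,\mathcal Z)\ge8dh .$$
Bisections occur for at most $2S\le W$ values of $h$, and for each of them at most $9d|\mathcal Z|$ intervals are bisected. So at most $1+27W^3d^2$ intervals result. If $h\le4^{-S}$, the interval contains at most one point of $T$, and constant polynomials suffice.

In the remaining case, consider the complex disc $\Omega=\{|t-t_0|\le2h\}$. Factoring a nonzero coefficient into linear factors gives
$$\tfrac34\le\Big(1-\frac1{4d}\Big)^d\le\Big|\frac{a_i(t)}{a_i(t_0)}\Big|\le\Big(1+\frac1{4d}\Big)^d\le\tfrac43\qquad(t\in\Omega). \tag{4.3}$$
If $F$ does not involve $Y$, then $Y(t)=0$ throughout. Otherwise, on a neighborhood of $\Omega$, the polynomials $F(t,\cdot)$ and $\tilde F(t,\cdot)$ have the same roots, and $\tilde F(t,\cdot)$ has constant degree and simple roots. These roots are therefore holomorphic functions of $t$ that never meet. For real $t$, the number of real roots and their order do not change. If 0 is a root at some point of $\Omega$, then $a_0\equiv0$, and 0 is a root everywhere. Hence either $Y(t)\equiv0$ on the interval, and we are done, or $Y(t)$ extends to a holomorphic root without zeros in $\Omega$.

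In the latter case we bound the variation of $|Y|$. At each $t\in\Omega$ the terms $a_i(t)Y(t)^i$ add up to zero. So the largest in modulus, with index $i$, is at most $W$ times the second largest, with index $i'$. By (4.3), $\log|Y(t)|$ then lies within $\log(2W)$ of
$$\frac{1}{i'-i}\log\Big|\frac{a_i(t_0)}{a_{i'}(t_0)}\Big| .$$
There are at most $W^2$ such numbers. The range of $\log|Y|$ on $\Omega$ is connected, so its length is at most $2W^2\log(2W)\le2W^3$. Thus $\max_\Omega|Y|\le2^{2W^3}\min_\Omega|Y|$.

By Cauchy's estimates, the Taylor polynomial of $Y$ of degree $q$ at $t_0$ has error at most
$$2^{-q}\max_\Omega|Y|\le2^{-p}\min_\Omega|Y|$$
for $|t-t_0|\le h$. Its coefficients are real. Finally, $Y$ has constant sign on the interval because it has no zeros. ∎

**Lemma 4.4.** *For a deterministic method with $N$ steps in arithmetic (R), the rounding errors can be chosen so that $T$ is covered by at most $(Wp)^{20N}$ disjoint intervals, in each of which all points of $T$ give the same signs to all entries of the list. The errors of a step depend only on $t$ and on the selections made up to that step.*

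*Proof.* We maintain, in addition, that on the points of $T$ in each interval every entry equals a polynomial in $t$ of degree at most $q$. Initially the two intervals $\pm(1/2,1)$ have both properties.

On one interval the method makes the same selections for all points of $T$. Substituting the entries into the selected polynomials gives polynomials $F(t,Y)$ of degree at most $d=Wq\le3pW^4$ in $t$. We subdivide the interval by Lemma 4.3 and let the appended numbers be the values of the approximating polynomials. These are admissible roundings, and they do not change signs. So both properties are preserved.

Each step multiplies the number of intervals by at most $252p^2W^{11}\le(Wp)^{19}$. The total is at most $2(Wp)^{19N}\le(Wp)^{20N}$. ∎

**Lemma 4.5.** *For a deterministic method with $N$ steps in arithmetic (E), there is such a covering by at most $W^{7N^2}$ intervals, some of which may be single points.*

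*Proof.* Single points need no subdivision. We maintain that on each open interval $U$ the entries are real analytic algebraic functions of $t$ of constant sign. They generate a finite extension of $\mathbb C(t)$. On its compact Riemann surface, let $\Delta$ be the least effective divisor that bounds the poles of all entries, and let $d=\deg\Delta$. Initially $d=1$.

A nonzero meromorphic function has as many zeros as poles. Hence a polynomial of degree $a$ in the entries either vanishes identically or has at most $ad$ zeros in $U$.

Consider the next step. Its equations have at most $3W$ coefficients in total, each of degree at most $W$ in the entries. Discard the coefficients that vanish identically, and cut $U$ at the zeros of the others. For the nonlinear equation $F=0$, if there is one, also cut at the zeros of one minor of the Sylvester matrix of $F$ and $\partial F/\partial Y$, chosen of largest order among those not identically zero. This makes at most $5W^2d$ cuts, and so at most $W^6d$ points and open intervals.

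Between cuts, each equation has constant degree, a constant number of distinct complex roots, and a constant multiplicity of the root 0. The selected roots are therefore analytic and of constant sign.

Let $a_e$ be the leading coefficient of one of the equations. Comparing orders in $\sum_ia_iY^i=0$ shows that the poles of a root are bounded by the pullback of the effective divisor $W\Delta+\operatorname{div}(a_e)$, which has degree $Wd$. Only the nonlinear equation can enlarge the field, and it does so by degree at most $W$. So the new value of $d$ is at most $W(1+W^2)d\le W^4d$.

After $N$ steps the number of intervals is at most $2\prod_{k=0}^{N-1}W^{6+4k}=2W^{2N^2+4N}\le W^{7N^2}$. ∎

**Theorem 4.6.** *Let a possibly randomized method of width $W\ge2S$ take $N$ steps on $\mathrm{QP}(s)$, where $s$ is uniformly distributed in $\{-1,1\}^S$. Put*
$$\Pi_N:=(Wp)^{20N}\ \text{ in (R)},\qquad \Pi_N:=W^{7N^2}\ \text{ in (E)}.$$
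*Then, for suitable admissible rounding errors in case (R), and for $1\le j\le S$:*

*(i) $\hat I=I_0(x^*)$ with probability at most $\Pi_N2^{-S}$;*

*(ii) $\hat I$ classifies the constraint $u_j\ge0$ correctly with probability at most $\frac12+\Pi_N2^{-j}$;*

*(iii) $\|\hat x-x^*\|\le r_j/4$ with probability at most $\Pi_{N+1}2^{-j}$.*

*Proof.* By conditioning on the random choices, we may assume that the method is deterministic. Take the covering from Lemma 4.4 or 4.5. On each interval $\hat I$ is constant, while different $s$ have different active sets. This proves (i).

For (ii), divide $T$ into the $2^{j-1}$ blocks with given $s_1,\dots,s_{j-1}$. The blocks consist of consecutive points, so fewer than $\Pi_N$ of them meet more than one interval. On every other block $\hat I$ is constant, and it is correct about $u_j\ge0$ for exactly half of the points.

For (iii), add one step that computes the differences $\hat u_i-\hat v_i$. If $\|\hat x-x^*\|\le r_j/4$, then for $i\le j$ such a difference is within $\sqrt2\,r_j/4<r_i/2$ of $r_i\tau_i$. So its sign is $s_i$. Each of the at most $\Pi_{N+1}$ intervals can therefore give success for only one value of $(s_1,\dots,s_j)$. ∎

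**Corollary 4.7.** *Fix an integer $a\ge1$ and $\rho>0$. Consider a method in arithmetic (R) whose width and precision on problems with $m$ constraints are at most $m^a$.*

*(i) Prescribe numbers $m_j$, each 0 or at least 2, of which $S\ge1$ are nonzero, and let $m=\sum m_j$. If the method identifies the active set with probability at least $1/2$ on every problem in $\mathcal Q$ with these counts and $m$ constraints, then*
$$N\ge\frac{S-6}{240\,a\log m}.$$

*(ii) If it does so within $N$ steps on every problem in $\mathcal Q$ with $\|w^*\|\le\rho$ and all margins at least $\delta$, then $N=\Omega\big(\log(1/\delta)/\log\log(1/\delta)\big)$ as $\delta\to0$.*

*(iii) For every $N\ge2$ there are a problem in $\mathcal Q$ with $\|w^*\|\le\rho$ and $m=O(N\log N)$, and admissible rounding errors, such that after $N$ steps*
$$\|\hat x-x^*\|>\rho N^{-CN}$$
*with probability at least $1/2$. Here $C$ and the bound on $m$ depend on $a$ but not on $\rho$.*

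*In arithmetic (E), the bounds in (i) and (ii) hold with their square roots, up to constant factors and for $S>6$. Statement (iii) holds with $m=O(N^2\log N)$ and $\rho N^{-CN^2}$.*

*Proof.* We may take $W=p=m^a$.

For (i), choose every sixth occupied scale $l$, starting with the first, and let the $r_j$ be the corresponding numbers $2^{-l}$. This gives at least $S/6$ pairs. Complete the prescribed counts by separate variables with objective $\frac12(x_i-\mu_i)^2$. These add only constant data, so Theorem 4.6(i) still applies. It gives $1/2\le m^{40aN}2^{-S/6}$.

For (ii) and (iii), take $r_j=\rho\,64^{-j}$ and $m=2S$. In (ii), let $S$ be the largest integer with $r_S\ge2\delta$, and use Theorem 4.6(i). In (iii), let $S=\lceil C'N\log N\rceil$, with $C'=C'(a)$ so large that $\Pi_{N+1}\le2^{S-1}$, and use Theorem 4.6(iii) with $j=S$. Arithmetic (E) is treated in the same way. ∎

Part (iii) excludes any estimate $\|x^k-x^*\|\le C\,2^{-\gamma^k}$ with $\gamma>1$ that is uniform over $\mathcal Q$, for methods with a bounded number of steps per iteration. This is so however close the solution is to the starting point $w^0=0$. In (E), letting $\rho\to0$ also excludes a uniform estimate $\|x^1-x^*\|=o(\|w^0-w^*\|)$ in one sufficiently large fixed dimension.

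On problems in $\mathcal Q$ with $\|w^*\|\le\bar r$, Algorithm 2.1 started at 0 is a method of width $O(m)$, and precision $\log(1/\delta)+O(1)$ suffices for identification. So, for strictly complementary problems with $\log(1/\delta)\le m^{O(1)}$, the worst-case number of steps in (R) lies between $\Omega(S/\log m)$ and $O(S\log m)$.

**Remark 4.8.** For $p\le W^{O(1)}$, both bounds in Theorem 4.6(i) give the right order of $N$ on the family $\mathrm{QP}(s)$. Once $s_1,\dots,s_j$ are known, $s_{j+l}$ is the sign of a polynomial in $t$ of degree less than $2^l$. In (R), each step can therefore reveal $\lfloor\log W\rfloor$ signs.

In (E), let $W\ge4$, $b=\lfloor\sqrt W\rfloor$ and $k=\lceil\sqrt{S/\log W}\rceil$. First compute $t^{b^i}$ for $0\le i<k$. Every polynomial in $t$ of degree less than $b^k$ has degree at most $k(b-1)\le W$ in these numbers. Each later step thus reveals $\lfloor k\log b\rfloor$ signs, or all that remain, and $O(k)$ steps suffice. Hence the square root cannot be avoided in (E), and the stronger bound in (R) does depend on rounding.

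## 5. Bit Operations and Quasi-Regular Points

Definition 4.1 gives no direct access to the digits of a number. When such access is allowed, Lemma 4.2 still gives a conditional obstruction.

Take a Boolean circuit of NOR gates, with nodes numbered $1,\dots,S$ in topological order and with output $S$. Fix a rational $\rho>0$, and put $r_k=\rho\,64^{-k}$ and $b_k=u_k/r_k$. For an input node let $y_k=r_k$ or $-r_k$, according as the input is true or false. For a gate $k$ with inputs $i$ and $j$ let
$$y_k=r_k(1-2b_i-2b_j). \tag{5.1}$$
The coefficient of $u_i$ in $y_k$ has modulus at most $4\cdot64^{-(k-i)}$, so $\|E\|\le4/63$. By Lemma 4.2, at the solution of (4.1) the number $b_k\in\{0,1\}$ is the value of node $k$. Evaluating NOR circuits is P-complete [19], and the data above can be computed in NC. We obtain the following.

**Proposition 5.1.** *For problems in $\mathcal Q$ with rational data, deciding whether a given constraint is active is P-hard. Unless $\mathrm P=\mathrm{NC}$, it cannot be done by polylogarithmically many uniform NC computations, such as linear solves, on numbers of polynomial length.*

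We turn to quasi-regularity [1, 5]. It requires $M_J(w^*)$ to be nonsingular for every $J$ between the strongly active set and the active set. The strongest uniform version asks that $\|M_J^{-1}\|$ be bounded by an absolute constant for *every* $J$. We show that even this does not give an analogue of Theorem 3.4.

Modify the construction so that the inputs are free. Replace each input node by a *choice node* $i$ followed by a *reading gate* $k$, and renumber. The choice node contributes
$$\tfrac12(u_i+v_i-r_i)^2+u_iv_i$$
to the objective. The reading gate has $y_k=r_k(3b_i-2)$ and feeds the NOR gates. Every gate contributes $\frac12(u_k-v_k-y_k)^2+u_kv_k$ as before. Finally, add a variable $\xi\ge0$ and the term
$$\xi\,y_{S+1}-\tfrac12\xi^2,\qquad y_{S+1}=r_{S+1}(2b_S-1).$$
The linear part $E$ of the map $u\mapsto y$, including $y_{S+1}$, still has norm less than $1/10$.

**Lemma 5.2.** *The resulting problem has the following properties.*

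*(i) Every principal submatrix of its Hessian has singular values in $[2/3,10/3]$.*

*(ii) If the circuit is satisfiable, there is a strict local minimizer whose KKT pair has norm less than $\rho$.*

*(iii) From any point within $r_{S+1}$ of a KKT point one can read off a satisfying assignment.*

*Proof.* (i) For $E=0$ the Hessian is block diagonal, with blocks $1$, $-1$ and $\begin{pmatrix}1&2\\2&1\end{pmatrix}$. Its principal submatrices have singular values in $[1,3]$. As in Lemma 4.2, the terms containing $E$ change the Hessian by at most $1/3$ in norm.

(ii) Set each choice pair to $(r_i,0)$ or $(0,r_i)$ according to a satisfying assignment. Evaluate the gates by $u_k=(y_k)_+$, $v_k=(-y_k)_+$, and let $\xi=0$. The sum of the node terms is nonnegative on the feasible set and has an isolated zero at this $(u,v)$. Since $y_{S+1}=r_{S+1}>0$, the last term is positive at nearby points with $\xi>0$. So the point is a strict local minimizer. Its multiplier is $(v,u,r_{S+1})$, and the KKT pair has norm at most $3\sqrt2\sum_kr_k<\rho$.

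(iii) Consider a KKT point. Let $\sigma$ be the vector of gate residuals $u_k-v_k-y_k$, and put $h=E^T(-\sigma,\xi)$. Thus $h_k$ is the contribution of the later terms to the derivative with respect to $u_k$.

At a gate, the KKT conditions read $u_k=(y_k-h_k)_+$ and $v_k=(-y_k)_+$. Hence $|\sigma_k|\le|h_k|$. It follows that $\|h\|\le(\|h\|+\xi)/10$, so $\|h\|\le\xi/9$.

At a choice node, the KKT conditions give $u_i=0$, $u_i=(r_i+h_i)/3$ or $u_i=r_i-h_i$. Put $\bar u_i=0$, $r_i/3$ or $r_i$, respectively. Extend $\bar u$ to the gates by $\bar u_k=(y_k(\bar u))_+$. The reading gates then have $\bar u_k/r_k\in\{0,1\}$, and the NOR gates evaluate the circuit on this assignment. Moreover,
$$\|u-\bar u\|\le\|h\|+\tfrac1{10}\|u-\bar u\|,\qquad\text{so}\qquad\|u-\bar u\|\le\xi/8 .$$

The KKT condition for $\xi$ gives $y_{S+1}(u)\ge\xi$. Therefore $y_{S+1}(\bar u)\ge79\xi/80\ge0$. Since $y_{S+1}(\bar u)=\pm r_{S+1}$, the assignment satisfies the circuit, and $\xi\le2r_{S+1}$. Thus $\|u-\bar u\|\le r_{S+1}/4$. Each reading gate has $r_k\ge64r_{S+1}$, so rounding $b_k$ recovers the assignment from any point within $r_{S+1}$ of the KKT point. ∎

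**Theorem 5.3.** *Fix a rational $\rho>0$. Consider the problems $\min\{f(x)\mid x\ge0\}$, with $f$ quadratic and rational, that have the following two properties:*

- *all principal submatrices of $\nabla^2f$ have singular values in $[2/3,10/3]$;*
- *there is a strict local minimizer with $\|w^*\|<\rho$.*

*For these problems $\|M_J^{-1}\|$ is bounded by an absolute constant for every $J$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds a point within $\varepsilon$ of a KKT point of every such problem in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* For bound constraints, a system with matrix $M_J$ reduces to a system with the principal submatrix on the complement of $J$. This gives the bound on $M_J^{-1}$.

Suppose that such an algorithm exists. Given a circuit, run it for its time bound on the problem of Lemma 5.2 with $\varepsilon=r_{S+1}$, and test the assignment read from its output. The data have polynomial length and $\log(1/\varepsilon)=O(S)$. By Lemma 5.2, the test succeeds exactly when the circuit is satisfiable. ∎

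## 6. Conclusions

For QP-free methods, the costly constraints are those whose margins are small, positive and spread over many orders of magnitude. Under uniform linear independence and strong second-order conditions, each occupied scale costs a local method at most $O(\log(1+m_j))$ linear systems. Methods of polynomial width that tolerate rounding at polynomial precision cannot avoid this cost, apart from logarithmic factors. The superlinear convergence of such methods without strict complementarity therefore cannot be made uniform, as that of SQP is. Under quasi-regularity alone, there is no uniformly efficient local method unless $\mathrm P=\mathrm{NP}$.

The bounds of Section 4 are asymptotic, and they count sequential steps, not arithmetic operations. Two questions remain. The first is to close the gap of order $\log^2m$ between Theorem 3.4 and Corollary 4.7(i). The second is to obtain a lower bound in exact arithmetic when many irrational operations are performed in each step, a case that (E) does not cover.

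## References

[1] C.-Y. Zhou, G.-P. He and Y.-L. Wang, A new constraints identification technique-based QP-free algorithm for the solution of inequality constrained minimization problems, *Journal of Computational Mathematics*, **24** (2006), 591–608.

[2] E.R. Panier, A.L. Tits and J.N. Herskovits, A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM Journal on Control and Optimization*, **26** (1988), 788–811.

[3] H.-D. Qi and L. Qi, A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization, *SIAM Journal on Optimization*, **11** (2000), 113–132.

[4] F. Facchinei and S. Lucidi, Quadratically and superlinearly convergent algorithms for the solution of inequality constrained minimization problems, *Journal of Optimization Theory and Applications*, **85** (1995), 265–289.

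[5] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, *SIAM Journal on Optimization*, **9** (1998), 14–32.

[6] S.J. Wright, An algorithm for degenerate nonlinear programming with rapid local convergence, *SIAM Journal on Optimization*, **15** (2005), 673–696.

[7] S.M. Robinson, Strongly regular generalized equations, *Mathematics of Operations Research*, **5** (1980), 43–62.

[8] A.L. Dontchev and R.T. Rockafellar, Newton's method for generalized equations: a sequential implicit function theorem, *Mathematical Programming*, **123** (2010), 139–159.

[9] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry*, **2** (2018), 140–178.

[10] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method, *SIAM Journal on Optimization*, **13** (2002), 865–888.

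[11] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

[12] K. Mulmuley, Lower bounds in a parallel model without bit operations, *SIAM Journal on Computing*, **28** (1999), 1460–1509.

[13] K.G. Murty, Computational complexity of parametric linear programming, *Mathematical Programming*, **19** (1980), 213–219.

[14] M. Telgarsky, Benefits of depth in neural networks, *Proceedings of the 29th Conference on Learning Theory*, 2016, 1517–1539.

[15] Y. Yomdin, Analytic reparametrization of semi-algebraic sets, *Journal of Complexity*, **24** (2008), 54–76.

[16] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, **74** (1996), 79–120.

[17] A.A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, *Mathematical Programming*, **195** (2022), 783–792.

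[18] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[19] R. Greenlaw, H.J. Hoover and W.L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, 1995.
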